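# Selection from bounded commutative families of linear estimators without majorants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on a set of $N$ points is observed in noise that satisfies a Bernstein inequality with known constants. We construct a selection procedure for any family of linear estimators whose weight matrices commute and have uniformly bounded absolute row and column sums. No entropy bound, ordering, group structure or common eigenbasis is assumed. For Gaussian white noise and $1<p<\infty$, the $L_p$-risk of the procedure exceeds that of the best estimator in the family by at most a power of $\ln N$. For normal matrices the factor is $O(\ln N)$. If each estimator also has constant variance, it is $O(\sqrt{\ln N})$, which is optimal. For $p=1,\infty$ the factor is $N^{o(1)}$, and for $p=\infty$ with doubly stochastic weights it is $O(\ln N\ln\ln N)$. A power of $N$ can be unavoidable if the weights commute only approximately, or if the loss is a general seminorm.

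**Key words.** linear estimators, commutative weight system, oracle inequality, adaptive estimation, matrix Khintchine inequality.

## 1. Introduction

Let $D$ be a set of $N\ge16$ points, and consider the experiment generated by the observation
$$Y=f+\xi,\qquad f\in\mathbb R^D .$$
We write $|g|_p=(\sum_x|g(x)|^p)^{1/p}$ and $\|g\|_p=N^{-1/p}|g|_p$. For a fixed $q\ge1$, the risk of an estimator $\hat f$ is
$$\mathcal R_p[\hat f;f]=\big(\mathbf E_f\|\hat f-f\|_p^q\big)^{1/q}.$$
An *$s$-sign vector* is an element of $\{-1,0,1\}^D$ with exactly $s$ nonzero entries. We assume that, for known $\varepsilon>0$ and $\varepsilon'\ge0$, every $s$-sign vector $\psi$ satisfies
$$\mathbf P_f\big\{|\langle\psi,\xi\rangle|>\varepsilon\sqrt{2su}+\varepsilon'u\big\}\le2e^{-u},\qquad u>0.\tag{1}$$

*Example 1 (regression).* Let $D$ be any fixed design, and let the errors be independent with $\mathbf Ee^{\lambda\xi(x)}\le e^{\lambda^2\varepsilon^2/2}$ for all $\lambda$. Then (1) holds with $\varepsilon'=0$.

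*Example 2 (white noise).* Divide a probability space into $N$ cells of equal measure. Let $f$ be the vector of cell averages of a signal observed at noise level $n^{-1/2}$. Then $\xi\sim\mathcal N(0,\varepsilon^2I)$ with $\varepsilon^2=N/n$.

*Example 3 (density).* On the same partition, let $Y$ be the histogram of $n$ independent observations from a density bounded by $f_\infty$. Bernstein's inequality gives (1) with $\varepsilon^2=Nf_\infty/n$ and $\varepsilon'=N/n$.

In the last two examples $N$ may be a large power of $n$, and then $\ln N\asymp\ln n$.

A matrix $K$ defines the linear estimator $\hat f_K=KY$. Given a family $\mathcal K$, we look for an estimator such that
$$\mathcal R_p[\hat f;f]\le\Gamma\inf_{K\in\mathcal K}\mathcal R_p[\hat f_K;f]\qquad\text{for all }f,\tag{2}$$
with $\Gamma$ as small as possible.

Goldenshluger and Lepski [9] gave a general selection rule directed at this goal; see also [7], [14]. Their $L_p$-bound has three ingredients:

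1. the weights commute;
2. a constant $C_{\mathcal K}$ bounds their absolute row and column sums;
3. a *majorant* is available, that is, an upper bound on the stochastic errors that holds simultaneously over $\mathcal K$.

The majorant must be found separately for each family. The general tools for this rest on entropy conditions [8].

A majorant of the size of the individual stochastic errors need not exist. Take all nonnegative convolution weights on $\mathbb Z_N$, with Gaussian noise. One of them averages, at the origin, over the set $\{\xi>0\}$. With high probability its row has Euclidean norm of order $N^{-1/2}$, while $\|K\xi\|_p\ge c\varepsilon N^{-1/p}$. For $p>2$ this loses a power of $N$.

We show that the third ingredient can be dispensed with. Theorem 1 bounds the risk of a new procedure under (1), using only the first two. For $\xi\sim\mathcal N(0,\varepsilon^2I)$ and $C_{\mathcal K}\le A$, we obtain (2) with the following factors, where $C$ depends only on $A,p,q$.

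| Loss | Commutative weight system | $\Gamma$ |
|---|---|---|
| $1<p<\infty$ | arbitrary | $(\ln N)^{C}$ |
| $1<p<\infty$ | normal matrices | $C\ln N$ |
| $1<p<\infty$ | normal, variance constant on $D$ | $C\sqrt{\ln N}$ (optimal) |
| $p=1,\infty$ | arbitrary | $\exp(C\sqrt{\ln N\ln\ln N})$ |
| $p=\infty$ | doubly stochastic | $C\ln N\ln\ln N$ |

The earlier results known to us that do not depend on the size of the family use additional structure. For quadratic loss, Kneip [13] and Bellec and Yang [1] treat totally ordered symmetric smoothers, and Donoho and Johnstone [5] treat all smoothers that are diagonal in one orthonormal basis. Nemirovski's method [16], [12], [10] mimics convolution filters, up to a factor polynomial in the normalized Euclidean norm of the filter. For near-optimal quadratic bounds on shift-invariant subspaces, see [17]. The aggregation bounds in [4], [6] involve a prior on the family or its cardinality.

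The proof uses commutativity twice. One use is the comparison of biases from [9]. The other is that $(L,L')\mapsto(LL'\mu)(x)$ is a *symmetric* bilinear form, so the matrix Khintchine inequality applies to it with a small variance parameter. From this we build a small set of sign vectors that detects every function nearly reproduced by the family. The noise then has to be controlled only on these vectors.

Section 2 contains two lemmas on linear estimators, and Section 3 constructs the test vectors. Section 4 gives the selection rule, the main results and the lower bounds. Applications are in Section 5. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on parameters.

## 2. Linear estimators

### 2.1. Weights and their variances

For a real $D\times D$ matrix $K$ put $(Kg)(x)=\sum_yK(x,y)g(y)$, and let
$$c(K)=\max_x|K(x,\cdot)|_1\vee\max_y|K(\cdot,y)|_1,$$
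$$\sigma_K(x)=|K(x,\cdot)|_2,\qquad\bar\sigma_K(x)=|K(x,\cdot)|_2\vee|K(\cdot,x)|_2 .$$
The functional $c(\cdot)$ is a submultiplicative norm, and $|Kg|_p\le c(K)|g|_p$ for all $p\in[1,\infty]$. If $K$ is normal, that is $KK^T=K^TK$, then $\bar\sigma_K=\sigma_K$.

**Definition 1.** A matrix is a *weight* if its rows sum to one. A *commutative weight system* is a nonempty set $\mathcal K$ of pairwise commuting weights. We put $C_{\mathcal K}=\sup_{K\in\mathcal K}c(K)$.

From now on $\mathcal K$ is such a system with $C_{\mathcal K}\le A$, and $\mathcal A$ is the commutative real algebra that it generates. We have $C_{\mathcal K}\ge1$, with equality exactly when all the weights are doubly stochastic. Every weight satisfies $\sigma_K\ge N^{-1/2}$. Considering the rows of $KK'$ and the columns of $K'K$ gives
$$\bar\sigma_{KK'}\le c(K')\bar\sigma_K,\qquad K,K'\in\mathcal A.\tag{3}$$

For $t>0$, let $g^*(t)$ be the $\lceil t\rceil$-th largest value of $|g|$, with $g^*(t)=0$ for $t>N$. Let $g^{**}(t)=t^{-1}\int_0^tg^*$. We use the following standard facts.

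- Fewer than $t$ points satisfy $|g|>g^*(t)$.
- The map $g\mapsto g^{**}(t)$ is a norm, nonincreasing in $t$, and $g^*(t)\le g^{**}(t)\le|g|_\infty\wedge t^{-1}|g|_1$.
- In $L_p(0,\infty)$ the norm of $g^*$ is $|g|_p$. For $p>1$ the norm of $g^{**}$ is at most $p'|g|_p$, where $p'=p/(p-1)$ (Hardy's inequality).

Our penalty is
$$U_p(K)=\varepsilon\|\Sigma_K\|_p+\varepsilon'\|\Sigma_K^2\|_p,\qquad\Sigma_K(i)=\bar\sigma_K^*(i)\sqrt{\ln N\,\ln(2N/i)},\quad1\le i\le N.$$
It satisfies
$$\|\Sigma_K\|_p\le2\ln N\,\|\bar\sigma_K\|_p,\qquad\|\Sigma_K\|_p\le C_p\sqrt{\ln N}\,\|\bar\sigma_K\|_{2p}\quad(p<\infty),\tag{4}$$
where the second bound is Hölder's inequality.

The risk of $\hat f_K$ involves $\sigma_K$, whereas the penalty involves $\bar\sigma_K$. A small power of $K$ removes this difference. The proof combines Rubio de Francia's iteration [19] with an extrapolation argument from semigroup theory (cf. [3]).

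**Lemma 1.** *Let $K$ be a weight with $c(K)\le A$, and let $j=\lceil\log_2\log_2N\rceil$. Then*
$$\|\bar\sigma_{K^j}\|_p\le3(2A)^j\|\sigma_K\|_p\quad(1\le p\le\infty),\qquad\|\bar\sigma_{K^j}\|_\infty\le2A^j\|\sigma_K\|_\infty .$$

*Proof.* Let $|K|$ be the matrix of absolute values of $K$. Suppose that $w\ge\sigma_K$ and $|K|^Tw\le A_1w$, where $A_1\ge A$. For $a\in[0,1]$, let $\|g\|_{(a)}$ be the norm of $g/w$ in $L_{1/(1-a)}$ of the measure with masses $w(x)^2$. Thus
$$\|g\|_{(0)}=|gw|_1,\qquad\|g\|_{(1/2)}=|g|_2,\qquad\|g\|_{(1)}=|g/w|_\infty .$$
The assumptions give $\|Kg\|_{(0)}\le A_1\|g\|_{(0)}$ and $\|Kg\|_{(1)}\le\|g\|_{(1/2)}$. By the Riesz–Thorin theorem, $\|Kg\|_{(2a)}\le A_1\|g\|_{(a)}$ for $a\le1/2$.

Apply this $j$ times to the coordinate vector $e_y$, starting from $a=2^{-j-1}$. Since $w\ge N^{-1/2}$ and $2^j\ge\log_2N$,
$$|K^je_y|_2\le A_1^jw(y)^{1-2^{-j}}\le\sqrt2A_1^jw(y).$$
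Also $\sigma_{K^j}\le A^{j-1}\sigma_K$, so $\bar\sigma_{K^j}\le\sqrt2A_1^jw$.

For the first claim take $A_1=2A$ and $w=\sum_{l\ge0}(2A)^{-l}(|K|^T)^l\sigma_K$, for which $\|w\|_p\le2\|\sigma_K\|_p$. For the second take $A_1=A$ and $w\equiv\|\sigma_K\|_\infty$. ∎

### 2.2. A consequence of commutativity

Let $\gamma=(\gamma_i)$ be a vector of independent standard normal variables. For symmetric $m\times m$ matrices $Q_i$, the matrix Khintchine inequality [20, Theorem 4.1.1] states that
$$\mathbf E\Big\|\sum_i\gamma_iQ_i\Big\|_{\rm op}\le\Big(2\ln(2m)\Big\|\sum_iQ_i^2\Big\|_{\rm op}\Big)^{1/2}.\tag{5}$$
If $Z_1,\dots,Z_J$ are $\Lambda$-Lipschitz functions of $\gamma$, Gaussian concentration [2, Theorem 5.5 and Section 2.5] gives
$$\mathbf E\max_jZ_j\le\max_j\mathbf EZ_j+\Lambda\sqrt{2\ln J}.\tag{6}$$

For convolutions, the passage from a filter to its square is due to Nemirovski [16], who uses the Fourier transform. The next lemma needs no diagonalization.

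**Lemma 2.** *Fix $\mu\in\mathbb R^D$, points $z_1,\dots,z_k\in D$, not necessarily distinct, and $a,v>0$. Let $\mathcal L$ consist of all $L\in\mathcal A$ with $|L\mu|_2\le a$ and $\max_i\sigma_L(z_i)\le v$. Then*
$$\mathbf E\sup_{L\in\mathcal L}\Big|\sum_{i=1}^k\gamma_i(L^2\mu)(z_i)\Big|\le5av\sqrt{k\ln N}.$$

*Proof.* Give $\mathcal A$ the Euclidean seminorm
$$\|L\|_H^2=a^{-2}|L\mu|_2^2+(kv^2)^{-1}\sum_i\sigma_L(z_i)^2 .$$
Let $H$ be the quotient by its null space, so that $\dim H\le N^2$. The bilinear forms $(L,L')\mapsto(LL'\mu)(z_i)$ are symmetric, because $\mathcal A$ is commutative. They satisfy
$$|(LL'\mu)(z_i)|\le\sigma_L(z_i)|L'\mu|_2\le a\,\sigma_L(z_i)\|L'\|_H .$$
They therefore define self-adjoint operators $Q_i$ on $H$ with $\|Q_iL\|_H\le a\sigma_L(z_i)$. Hence
$$\Big\langle\sum_iQ_i^2L,L\Big\rangle_H=\sum_i\|Q_iL\|_H^2\le ka^2v^2\|L\|_H^2 .$$
On $\mathcal L$ we have $\|L\|_H^2\le2$, so the supremum is at most $2\|\sum_i\gamma_iQ_i\|_{\rm op}$. Now apply (5). ∎

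## 3. Test vectors

### 3.1. Construction

Fix an integer $M\ge400$ and put $\delta=M^{-20}$. Let $1\le s\le N$ and $d\ge1$ be integers. One can think of $d$ as the number of degrees of freedom spent on $s$ points.

**Definition 2.** The class $\mathcal C_{s,d}$ consists of the pairs $(h,G)$ with $h=L^2\phi$ and $G\subseteq D$, where

- $L\in\mathcal A$ and $c(L)\le M$;
- $|D\setminus G|\le\delta s$, and $\bar\sigma_L\le\sqrt{d/s}$ on $G$;
- $|\phi|_\infty\le M$, and $\phi$ is supported on at most $Ms$ points of $G$.

For such a pair, $|h|_\infty\le M^3$ and $|L\phi|_2\le M^{5/2}\sqrt s$.

**Lemma 3.** *Fix $z_1,\dots,z_k\in D$ and an integer $m\ge d$. Then*
$$\mathbf E\sup\Big|\sum_{i=1}^k\gamma_ih(z_i)\Big|\le M^3\big(k\sqrt{d/m}+14\sqrt{km\ln N}\big),$$
*where the supremum is over the pairs $(h,G)\in\mathcal C_{s,d}$ such that $G$ contains all the $z_i$.*

*Proof.* We sparsify $\phi$ by Maurey's method [18]. Put $v=\sqrt{d/s}$ and $R=M^2s\ge|\phi|_1$. Consider the random vector equal to $R\,\mathrm{sign}(\phi(y))e_y$ with probability $|\phi(y)|/R$, and to zero with the remaining probability. Let $\mu$ be the mean of $m$ independent copies. Its values lie in a set $\mathcal M$ of at most $(2N+1)^m$ vectors, and $\mathcal M$ does not depend on $L$ or $\phi$. For any matrix $W$,
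$$\mathbf E|W(\mu-\phi)|_2^2\le\frac Rm\sum_y|\phi(y)|\,|We_y|_2^2 .$$

For $W=L$, the right side is at most $R^2v^2/m\le M^4s$. Next let $W$ consist of the rows $z_1,\dots,z_k$ of $L^2$. Each has Euclidean norm at most $Mv$, so the right side is at most $RM^3kv^2/m=M^5kd/m$. Consequently some $\mu\in\mathcal M$ satisfies both
$$|L(\mu-\phi)|_2^2\le2M^4s,\qquad\sum_i(L^2\mu-h)(z_i)^2\le2M^5kd/m.\tag{7}$$
For this $\mu$,
$$|L\mu|_2\le2M^3\sqrt s,\qquad\sum_i(L^2\mu)(z_i)^2\le4M^6k,\qquad\max_i\sigma_L(z_i)\le v.\tag{8}$$

For each fixed $\mu\in\mathcal M$, let $Z_\mu$ be the supremum of $|\sum_i\gamma_i(L^2\mu)(z_i)|$ over all $L\in\mathcal A$ satisfying (8). It is $2M^3\sqrt k$-Lipschitz in $\gamma$, and Lemma 2 gives $\mathbf EZ_\mu\le10M^3\sqrt{kd\ln N}$. By (6),
$$\mathbf E\max_\mu Z_\mu\le14M^3\sqrt{km\ln N}.$$
By (7), the supremum in the statement is at most $\max_\mu Z_\mu+|\gamma|_2M^3\sqrt{kd/m}$. ∎

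**Proposition 1.** *There is a set $\Psi_{s,d}$ of $s$-sign vectors with*
$$\ln|\Psi_{s,d}|\le M^{21}d\,\ln N\,\ln(2N/s)$$
*and the following property. If $(h,G)\in\mathcal C_{s,d}$ and $|h|\ge\lambda>0$ on at least $s$ points of $G$, then some $\psi\in\Psi_{s,d}$ satisfies*
$$s^{-1}\langle\psi,h\rangle\ge\lambda-1/M.$$

*Proof.* We use the double sampling argument of Vapnik and Chervonenkis [22], followed by a count in the spirit of Haussler's packing lemma [11]. Put $m=M^{10}d$ and $k=\lceil M^{20}d\ln N\rceil$.

For a labelled point $\zeta=(z,\theta)\in D\times\{\pm1\}$, write $h(\zeta)=\theta h(z)$, and write $\zeta\in G$ if $z\in G$. An $s$-sign vector $\psi$ corresponds to a set $S_\psi$ of $s$ labelled points, and the mean of $h$ over $S_\psi$ is $s^{-1}\langle\psi,h\rangle$. Call a tuple $(\zeta_1,\dots,\zeta_k)\in S_\psi^k$ *faithful for $\psi$* if
$$\frac1k\sum_ih(\zeta_i)\le\frac{\langle\psi,h\rangle}s+\frac1M$$
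for every $(h,G)\in\mathcal C_{s,d}$ such that all $\zeta_i\in G$.

*Step 1: at least half of the tuples in $S_\psi^k$ are faithful.* Draw $\zeta_i,\zeta_i'$, $i\le k$, independently and uniformly from $S_\psi$. Let $\Omega$ be the event that some $(h,G)\in\mathcal C_{s,d}$ satisfies
$$\#\{i:\zeta_i\notin G\text{ or }\zeta_i'\notin G\}\le4\delta k,\qquad\sum_i\big(h(\zeta_i)-h(\zeta_i')\big)\ge\frac k{2M}.\tag{9}$$

Suppose that $(\zeta_i)$ is not faithful, and fix a pair $(h,G)$ that shows this. By Markov's inequality, the first condition in (9) fails with conditional probability at most $1/4$. By Chebyshev's inequality, the second fails with conditional probability at most $4M^8/k\le1/4$. Thus $\mathbf P\{(\zeta_i)\text{ is not faithful}\}\le2\mathbf P(\Omega)$.

Exchanging $\zeta_i$ and $\zeta_i'$ preserves the joint law and the first condition in (9). We may therefore insert independent random signs $\tau_i$ into the sum in (9) without changing $\mathbf P(\Omega)$.

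Now fix all the sample points. For $I\subseteq\{1,\dots,k\}$ with $|I|\ge(1-4\delta)k$, put
$$Z_I(\tau)=\sup\Big|\sum_{i\in I}\tau_i\big(h(\zeta_i)-h(\zeta_i')\big)\Big|,$$
where the supremum is over the pairs with $\zeta_i,\zeta_i'\in G$ for all $i\in I$. There are at most $(e/(4\delta))^{4\delta k}\le e^{4k\sqrt\delta}$ such sets $I$, and each $Z_I$ is $2M^3\sqrt k$-Lipschitz. Lemma 3 and (6) give
$$\mathbf E\max_IZ_I(\gamma)\le2M^3k\Big(\sqrt{d/m}+14\sqrt{m\ln N/k}+3\delta^{1/4}\Big)\le36kM^{-2}.$$
By Jensen's inequality, $\mathbf E\max_IZ_I(\tau)\le\sqrt{\pi/2}\,\mathbf E\max_IZ_I(\gamma)$.

For a pair satisfying the first condition in (9), the signed sum is at most $\max_IZ_I(\tau)+8\delta kM^3$. This variable has expectation at most $50kM^{-2}$. Hence $\mathbf P(\Omega)\le100/M\le1/4$, which completes the step.

*Step 2: choice of $\Psi_{s,d}$.* Draw $J=\lceil3N(2N/s)^k\rceil$ tuples independently and uniformly from $(D\times\{\pm1\})^k$. By Step 1, the probability that none is faithful for a given $\psi$ is at most $e^{-3N/2}<3^{-N}$. So there is a list of $J$ tuples that contains a faithful tuple for every $s$-sign vector.

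For each tuple in this list that is faithful for some $s$-sign vector, put one such vector into $\Psi_{s,d}$. The cardinality bound follows from $\ln J\le\ln(4N)+k\ln(2N/s)$.

*Step 3.* Let $(h,G)$ be as in the statement, and let $\psi_0$ record the signs of $h$ on $s$ points of $G$ where $|h|\ge\lambda$. The list contains a tuple that is faithful for $\psi_0$. Its entries lie in $S_{\psi_0}$, so $\zeta_i\in G$ and $h(\zeta_i)\ge\lambda$. The same tuple is faithful for some $\psi\in\Psi_{s,d}$, and this $\psi$ has the required property. ∎

Put
$$T_{s,d}(g)=\max_{\psi\in\Psi_{s,d}}\frac{|\langle\psi,g\rangle|}s,\qquad\Delta_{s,d}=qM^{22}d\,\ln N\,\ln(2N/s),$$
$$\mathcal U=\big\{g:\ T_{s,d}(g)\le\varepsilon\sqrt{2\Delta_{s,d}/s}+\varepsilon'\Delta_{s,d}/s\ \text{ for all }s,d\big\}.$$
The set $\mathcal U$ is nonrandom, closed, convex and symmetric. By (1) and the union bound,
$$\mathbf P_f\{\xi\notin\mathcal U\}\le\sum_{s=1}^N\sum_{d\ge1}2N^{-6qd}\le N^{-4q}.\tag{10}$$

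The next two propositions show that two functions which agree on the tests, and which are each nearly reproduced by a weight, are close in norm.

### 3.2. Comparison in $L_p$

For $1<p<\infty$ put
$$r=\max(p,p'),\qquad F_p(K,u)=\|u-Ku\|_p+U_p(K).$$

**Proposition 2.** *Let $1<p<\infty$ and $M=\lceil(1080\,rA^4)^r\rceil$. If $K,K'\in\mathcal K$ and $u-u'\in2\mathcal U$, then*
$$\|u-u'\|_p\le q\,(rA)^{Cr}\big[F_p(K,u)+F_p(K',u')\big].$$

*Proof.* Put $g=u-u'$, $L=K+K'-KK'$ and $B=3A^2$, so that $c(L)\le B\le M$. As in [9, Lemma 1], commutativity lets us compare the biases:
$$g-Lg=(I-K')(u-Ku)-(I-K)(u'-K'u').$$
By (3), $\bar\sigma_L\le2A(\bar\sigma_K+\bar\sigma_{K'})$. For a positive nonincreasing sequence $w$, the map $\sigma\mapsto\|\sigma^*w\|_p$ is a monotone norm, being a maximum over permutations of $w$. Using this with the exponents $p$ and $2p$, we obtain
$$\|g-Lg\|_p+U_p(L)\le8A^2\big[F_p(K,u)+F_p(K',u')\big].\tag{11}$$

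Let $W=\varepsilon\Sigma_L+\varepsilon'\Sigma_L^2$ and
$$\omega(t)=(g-L^2g)^{**}(t)+B^2g^*(Mt)+2B^2M^{-1}g^{**}(t/M).$$
We claim that
$$g^*(3t)\le8\omega(t)+6qM^{28}W^*(\delta t),\qquad t>0.\tag{12}$$

Fix $t$, and put $\lambda=g^*(3t)$. We may assume $\lambda>8\omega(t)$, and then $3t\le N$. Set
$$s=\lceil t\rceil,\qquad v=\bar\sigma_L^*(\delta t),\qquad G=\{\bar\sigma_L\le v\},$$
so that $|D\setminus G|<\delta t$. Let $\lambda\phi$ be the restriction of $g$ to
$$G\cap\{g^*(Mt)<|g|\le g^*(t/M)\},$$
and let $h=L^2\phi$. The support of $\phi$ has fewer than $Mt$ points. Also $|\phi|_\infty\le M$, because $g^*(t/M)\le M\omega(t)<M\lambda$.

We can write $g-\lambda\phi=g_1+g_2$, where $|g_1|_\infty\le g^*(Mt)$ and $g_2$ is the restriction of $g$ to a union of two sets of fewer than $t/M$ points each. Thus $|g_2|_1\le2(t/M)g^{**}(t/M)$. Since $g-\lambda h=(g-L^2g)+L^2g_1+L^2g_2$,
$$(g-\lambda h)^{**}(t)\le\omega(t)<\lambda/8.\tag{13}$$

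At least $3t$ points satisfy $|g|\ge\lambda$. Fewer than $t$ points satisfy $|g-\lambda h|>\lambda/8$, and fewer than $t$ lie outside $G$. Hence $|h|\ge7/8$ on at least $s$ points of $G$.

At any of these points, $7/8\le v|L\phi|_2\le vM^{5/2}\sqrt s$. Therefore $sv^2\ge M^{-6}$, and $d=\lceil sv^2\rceil$ satisfies $1\le d\le M^6sv^2$. We have $(h,G)\in\mathcal C_{s,d}$, so Proposition 1 and (13) give
$$T_{s,d}(g)\ge\lambda\Big(\frac78-\frac1M\Big)-(g-\lambda h)^{**}(s)\ge\frac\lambda2 .$$
On the other hand, $g\in2\mathcal U$ and $\Delta_{s,d}/s\le qM^{28}\Sigma_L(\lceil\delta t\rceil)^2$. Hence $T_{s,d}(g)\le3qM^{28}W^*(\delta t)$, which proves (12).

Take norms in $L_p(0,\infty)$ in (12) and use Hardy's inequality:
$$\tfrac13|g|_p\le8r|g-L^2g|_p+8B^2\big(M^{-1/p}+2rM^{-1/p'}\big)|g|_p+6qM^{48}|W|_p .$$
The coefficient of $|g|_p$ on the right is at most $20rB^2M^{-1/r}\le1/6$. Since $|g-L^2g|_p\le2B|g-Lg|_p$, it follows that
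$$\|g\|_p\le96rB\|g-Lg\|_p+36qM^{48}U_p(L).$$
Together with (11), this proves the proposition. ∎

### 3.3. Comparison in the uniform norm

Put
$$F_\infty(K,u)=\ln N\,\|u-Ku\|_\infty+U_\infty(K).$$

**Proposition 3.** *Let $A=1$ and $M=400$. If $K,K'\in\mathcal K$ and $u-u'\in2\mathcal U$, then*
$$\|u-u'\|_\infty\le Cq\big[F_\infty(K,u)+F_\infty(K',u')\big].$$

*Proof.* Put $g=u-u'$, $\eta=1/M$, $v=\|\bar\sigma_K\|_\infty$ and $m=\lceil6400M^4\ln N\rceil$. For $E\subseteq D$ let
$$\partial E=\sum_{x,y}K(x,y)|1_E(x)-1_E(y)|=|K1_E-1_E|_1 .$$

*Step 1: almost invariant sets.* Let $E\ne\emptyset$ satisfy $\partial E\le\eta^2|E|/2$. Then $h=K^21_E$ satisfies $|h-1_E|_1\le\eta^2|E|$. So $h\ge1-\eta$ on at least $s=\lceil(1-\eta)|E|\rceil$ points.

At such a point $1-\eta\le v\sqrt{|E|}\le v\sqrt{2s}$, so $d=\lceil sv^2\rceil\le4sv^2$. We have $(h,D)\in\mathcal C_{s,d}$. Proposition 1 gives $\psi\in\Psi_{s,d}$ with $\langle\psi,h\rangle\ge(1-2\eta)s$, and therefore $\langle\psi,1_E\rangle\ge(1-4\eta)|E|$. Since $\psi-1_E$ has integer entries,
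$$|\psi-1_E|_1\le|\psi-1_E|_2^2=s+|E|-2\langle\psi,1_E\rangle\le8\eta|E|.$$
Also $T_{s,d}(g)\le8qM^{22}U_\infty(K)$, because $g\in2\mathcal U$. Thus
$$|\langle1_E,g\rangle|\le|E|\big(CqU_\infty(K)+\|g\|_\infty/50\big).\tag{14}$$

*Step 2: almost invariant densities.* Let $\pi$ be a probability vector with $|K^T\pi-\pi|_1\le2/m$, and put $\tilde\pi=\pi+1/N$. The inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ and double stochasticity give
$$\sum_{x,y}K(x,y)\Big(\sqrt{\tilde\pi(x)}-\sqrt{\tilde\pi(y)}\Big)^2\le\langle\pi-K^T\pi,\ln\tilde\pi\rangle\le\frac{2\ln N}m .$$

Following Namioka [15], we pass to the level sets $E_\lambda=\{\pi>\lambda\}$. We have $\pi=\int_0^\infty1_{E_\lambda}d\lambda$ and $\int_0^\infty|E_\lambda|d\lambda=1$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\partial E_\lambda\,d\lambda=\sum_{x,y}K(x,y)|\tilde\pi(x)-\tilde\pi(y)|\le4\sqrt{\frac{\ln N}m}\le\frac{\eta^2}{20}.$$
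So the levels with $\partial E_\lambda>\eta^2|E_\lambda|/2$ contribute at most $1/10$ to $\int|E_\lambda|d\lambda$. Applying (14) to the other levels, we get
$$|\langle\pi,g\rangle|\le CqU_\infty(K)+\|g\|_\infty/6.\tag{15}$$
The same statement holds with $K'$ in place of $K$.

*Step 3.* Let $P=m^{-1}\sum_{i=0}^{m-1}K^i$, and define $P'$ from $K'$ in the same way. Since $P(K-I)=(K^m-I)/m$, the bound (15) applies to every row of $P$ and of $P'P$. Its version for $K'$ applies to every row of $P'$. From the identity
$$g=Pg+P'g-P'Pg+(I-P')(I-P)g$$
we obtain
$$\tfrac12\|g\|_\infty\le Cq\big[U_\infty(K)+U_\infty(K')\big]+\|(I-P')(I-P)g\|_\infty .$$
Because $P$ and $P'$ commute, the last term is at most $2m(\|u-Ku\|_\infty+\|u'-K'u'\|_\infty)$. ∎

## 4. Selection rule and main results

### 4.1. Selection rule

Let either $1<p<\infty$, or $p=\infty$ and $A=1$. Construct $\mathcal U$ with the value of $M$ from the corresponding proposition. Choose $\hat K\in\mathcal K$ and $\hat f\in Y-\mathcal U$ so that
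$$F_p(\hat K,\hat f)\le2\inf\big\{F_p(K,u):\ K\in\mathcal K,\ Y-u\in\mathcal U\big\}.\tag{16}$$

*Remark 1.* A measurable choice always exists. The criterion is continuous and bounded away from zero. One can therefore take the first pair $(K,Y-u)$ satisfying (16) from a fixed dense sequence in $\mathcal K\times\mathcal U$.

*Remark 2.* Minimizing a regularity functional subject to linear tests on the residual is a classical device [16]. Here the tests are generated by the algebra $\mathcal A$. The estimator $\hat f$ need not equal $\hat KY$, and we do not claim that it can be computed efficiently.

### 4.2. Main results

**Theorem 1.** *Let (1) hold, and let $\mathcal K$ be any commutative weight system with $C_{\mathcal K}\le A$.*

*(a) If $1<p<\infty$ and $r=\max(p,p')$, then*
$$\mathcal R_p[\hat f;f]\le C_q(rA)^{Cr}\inf_{K\in\mathcal K}\big\{\|Kf-f\|_p+U_p(K)\big\}.$$

*(b) If $p=\infty$ and $A=1$, then*
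$$\mathcal R_\infty[\hat f;f]\le C_q\inf_{K\in\mathcal K}\big\{\ln N\,\|Kf-f\|_\infty+U_\infty(K)\big\}.$$

*In both cases the same bound holds for $\big(\mathbf E_f[\|\hat Kf-f\|_p+U_p(\hat K)]^q\big)^{1/q}$.*

*Proof.* Let $\Lambda$ be the constant in Proposition 2 or 3. Put $\tilde f=f$ if $\xi\in\mathcal U$, and $\tilde f=Y$ otherwise. Then always $Y-\tilde f\in\mathcal U$, and so $\hat f-\tilde f\in2\mathcal U$. For any $K\in\mathcal K$, the proposition and (16) give
$$\|\hat f-\tilde f\|_p\le3\Lambda F_p(K,\tilde f)\le3\Lambda\big[F_p(K,f)+2A\ln N\,\|\tilde f-f\|_\infty\big].$$

By (1) with $s=1$, we have $(\mathbf E_f\|\xi\|_\infty^{2q})^{1/(2q)}\le C_q(\varepsilon\sqrt{\ln N}+\varepsilon'\ln N)$. With (10) and the Cauchy–Schwarz inequality, this yields
$$\ln N\,\big(\mathbf E_f\|\tilde f-f\|_\infty^q\big)^{1/q}\le C_q\frac{\ln N}{N^2}\big(\varepsilon\sqrt{\ln N}+\varepsilon'\ln N\big)\le C_qU_p(K).$$
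The last step uses $\Sigma_K^2\ge N^{-1}\ln2\,\ln N$. This proves (a) and (b).

The final assertion follows from the same estimates and the inequality
$$\|\hat Kf-f\|_p+U_p(\hat K)\le F_p(\hat K,\hat f)+2A\|\hat f-f\|_p.\qquad∎$$

**Corollary 1.** *Let $\xi\sim\mathcal N(0,\varepsilon^2I)$, and let $\mathcal K$ be any commutative weight system with $C_{\mathcal K}\le A$. In each of the following cases there is an estimator satisfying (2) with the stated $\Gamma$.*

1. *For $1<p<\infty$, $\ \Gamma=C_q(r\ln N)^{C_Ar}$.*
2. *For $1<p<\infty$ and normal weights, $\Gamma=C_{A,p,q}\ln N$. If also $\|\sigma_K\|_{2p}\le\kappa\|\sigma_K\|_p$ for all $K\in\mathcal K$, then $\Gamma=C_{A,p,q}\,\kappa\sqrt{\ln N}$.*
3. *For $p\in\{1,\infty\}$, $\ \Gamma=C_q\exp\big(C_A\sqrt{\ln N\ln\ln N}\big)$.*
4. *For $p=\infty$ and $A=1$, $\ \Gamma=C_q\ln N\ln\ln N$.*

*Proof.* Here $\varepsilon'=0$. Jensen's inequality and the symmetry of $\xi$ give
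$$\mathcal R_p[\hat f_K;f]\ge\big\|\mathbf E_f|KY-f|\big\|_p\ge\|Kf-f\|_p\vee\sqrt{2/\pi}\,\varepsilon\|\sigma_K\|_p.\tag{17}$$
Assertion 2 follows from Theorem 1(a), (4) and (17), since $\bar\sigma_K=\sigma_K$.

For assertions 1 and 4, apply Theorem 1 to the commutative weight system $\{K^j:K\in\mathcal K\}$, with $j$ as in Lemma 1. We have
$$c(K^j)\le A^j,\qquad\|K^jf-f\|_p\le jA^j\|Kf-f\|_p,\qquad(2A)^j\le(\ln N)^{C_A}.$$
It remains to use Lemma 1, (4) and (17).

For assertion 3 take $r=2\vee\sqrt{\ln N/\ln\ln N}$. Use the estimator of assertion 1 for $L_r$ if $p=\infty$, and for $L_{r'}$ if $p=1$. Since
$$\|g\|_r\le\|g\|_\infty\le N^{1/r}\|g\|_r,\qquad\|g\|_1\le\|g\|_{r'}\le N^{1/r}\|g\|_1,$$
inequality (2) holds with $\Gamma=C_qN^{1/r}(r\ln N)^{C_Ar}$, which is of the stated order. ∎

### 4.3. Lower bounds

Let $\xi\sim\mathcal N(0,\varepsilon^2I)$ and $q=1$. For a seminorm $\ell$, let $\Gamma(\mathcal K,\ell)$ be the infimum of the factors attainable in (2) by any estimator when the loss is $\ell$.

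**Theorem 2.** *Each of the following holds for infinitely many $N$, with a family $\mathcal K$ of symmetric doubly stochastic projections.*

*(a) $\mathcal K$ is commutative, each $\sigma_K$ is constant on $D$, and $\Gamma(\mathcal K,\|\cdot\|_p)\ge c_p\sqrt{\ln N}$ for $1\le p<\infty$.*

*(b) $\mathcal K$ is commutative, and for every estimator $\tilde f$ there are $K\in\mathcal K$ and $f=Kf$ with $\mathcal R_\infty[\tilde f;f]\ge c\,U_\infty(K)$.*

*(c) $c(KK'-K'K)\le2N^{-1/4}$ for all $K,K'\in\mathcal K$, and $\Gamma(\mathcal K,\|\cdot\|_p)\ge cN^{1/4}$ for $1\le p\le\infty$.*

*(d) $\mathcal K$ is commutative, its members are contractions for a seminorm $\ell$, and $\Gamma(\mathcal K,\ell)\ge cN^{1/8}$.*

*Proof.* We use the following consequence of Fano's inequality [21, Section 2.7.1]. Suppose that $J\ge4$ functions satisfy $|f_i|_2^2\le\frac12\varepsilon^2\ln J$ and $\ell(f_i-f_j)\ge\alpha$ for $i\ne j$. Then every estimator has risk at least $\alpha/8$ at one of them. Below, $N$ is large.

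(a) Let $b=2^l$, and let $D$ consist of $b$ copies of $\mathbb F_2^l$. Choose a nontrivial character $\chi_i$ on each copy. Let $K_\chi$ average over the two level sets of $\chi_i$ in the $i$-th copy. These matrices are diagonal in the basis of characters, so they commute, and $\sigma_{K_\chi}\equiv\sqrt{2/b}$.

The function $f_\chi$ equal to $a\chi_i$ on the $i$-th copy is fixed by $K_\chi$. Its oracle risk is therefore at most $C_p\varepsilon/\sqrt b$. A greedy choice gives $J\ge2^{-b}(b-1)^{b/2}\ge b^{b/4}$ sequences $\chi$ that pairwise differ in at least $b/2$ places. The corresponding functions are $a/2$-separated in $\|\cdot\|_1$. Take $a^2=\varepsilon^2\ln b/(8b)$.

(b) Let $D=\mathbb F_2^{2l}$, and let $K_H$ average over the cosets of an $l$-dimensional subspace $H$. There are at least $2^{l^2}$ such subspaces, and $U_\infty(K_H)\le C\varepsilon l2^{-l/2}$. The functions $a1_H$ are fixed by $K_H$ and are $a$-separated in the uniform norm. Take $a^2=\frac12\varepsilon^2l^22^{-l}\ln2$.

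(c) Let $N$ be even. Hoeffding's inequality and a greedy choice give $J\ge e^{\sqrt N/5}$ vectors $u=(u_0,-u_0)\in\{\pm1\}^N$ with pairwise $|\langle u,u'\rangle|\le N^{3/4}$. Put $K_u=(\mathbf1\mathbf1^T+uu^T)/N$. The commutator of $K_u$ and $K_{u'}$ is $N^{-2}\langle u,u'\rangle(uu'^T-u'u^T)$, which satisfies the stated bound.

The functions $au$ are fixed by $K_u$, have oracle risk at most $C\varepsilon/\sqrt N$, and are $a/2$-separated in $\|\cdot\|_1$. Take $a^2=\varepsilon^2/(10\sqrt N)$.

(d) Let $b$ be prime, $k=\lfloor\sqrt b\rfloor$ and $D=\mathbb F_b^2\times\{0,1\}$. Put $g^-(z)=(g(z,1)-g(z,0))/\sqrt2$. Let $\mathcal S$ consist of the $b^k$ graphs of polynomials of degree less than $k$ over $\mathbb F_b$. Two distinct graphs share fewer than $k$ points.

For $S\in\mathcal S$, let $K_S$ leave the pairs over $S$ unchanged and average every other pair. These weights commute, and $(K_Sg)^-=1_Sg^-$. They are contractions for
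$$\ell(g)=\max\Big\{\Big|\sum_{z\in T}g^-(z)\Big|:\ T\in\mathcal S\ \text{ or }\ |T|\le k\Big\}.$$

Let $f_S$ have zero pair sums and $f_S^-=a1_S$. Then $K_Sf_S=f_S$, and the oracle risk is at most $\varepsilon(\sqrt b+k\sqrt{2\ln(2b)})$. Moreover $|f_S|_2^2=a^2b$, and the separation is at least $a(b-k)$. With $a^2=\varepsilon^2k\ln b/(2b)$ we get $\Gamma\ge c\sqrt k\ge cN^{1/8}$. ∎

Thus the factor $\sqrt{\ln N}$ in Corollary 1 and the Gaussian stochastic term in Theorem 1(b) have the best possible order. We have not shown that the other factors in Corollary 1 are sharp. In particular, we do not know whether a power of $\ln N$ suffices in its third assertion.

## 5. Some applications

In this section the noise is Gaussian, as in Corollary 1.

### 5.1. All filters of a graph

Let $P$ be any real $D\times D$ matrix, for instance the transition matrix of a graph on the design points. Let $\mathcal K$ consist of all polynomials in $P$, of any degree, that are weights with $c(K)\le A$. Corollary 1 gives (2) for this family, with constants that do not depend on the graph.

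When $P$ is doubly stochastic, the family contains all mixtures of its powers, including the heat kernels $e^{-t(I-P)}$. For symmetric $P$ and $1<p<\infty$ the factor is $O(\ln N)$. No volume growth condition or heat kernel estimate is needed.

Directed graphs are covered as well. For example, the walk on the binary de Bruijn graph with $N=2^l$ vertices is doubly stochastic, and $P^l$ is the global average while $P$ is not. Hence $P$ is not diagonalizable, and no eigenbasis is available for thresholding. The same conclusions hold for polynomials in several commuting matrices.

### 5.2. All multipliers in a basis

Let $(\psi_k)$ be any orthonormal basis of $\mathbb R^D$ with $\psi_0$ constant, as in [9, Example 5]. Let $\mathcal K$ consist of all matrices
$$K=\sum_k\lambda_k\psi_k\psi_k^T,\qquad\lambda_0=1,\quad c(K)\le A .$$
For $p=2$, ideal diagonal shrinkage can be mimicked by thresholding [5]. Corollary 1 gives an oracle inequality over $\mathcal K$ with factor $O(\ln N)$ for every $1<p<\infty$. The basis need not be uniformly bounded, and the multipliers need not be monotone.

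In both settings, (2) has an immediate minimax consequence. Consider any collection of function classes such that, on each of them, some member of $\mathcal K$ attains the minimax $L_p$-risk up to a constant. Then one estimator attains it on all of them up to the factor $\Gamma$, however large the collection is.
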